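# How Locality Turns Memorization into a Johnson–Mehl Mosaic: A Limit Law for Diffusion Models with Incoherent Training Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model with a local, translation-equivariant denoiser builds its samples from pieces of training images. We determine the size, shape and joint law of these pieces for the optimal such denoiser and the standard deterministic sampler, in every dimension $d\ge2$. The training set is any family of binary images whose $M$ patches are nearly orthogonal, such as independent random images. We let $M\to\infty$, with a window side $R$ that exceeds every power of $\log M$ and an image side $L$ such that $L/R$ lies between two positive powers of $\log M$.

The generated mosaic converges to a Johnson–Mehl tessellation whose grains grow in the shape of the centroid body of the window. Its tiles have side of order $R(\log M)^{d-1}/(\log\log M)^d$, with a constant given by a variational problem. They are therefore much larger than the receptive field, and they grow with the training set. We also obtain a closed formula for the limiting probability that the whole sample is a translated training image. No Fourier mode softens while the mosaic forms.

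## 1 Introduction

Diffusion models produce images by removing noise gradually [2–4], and the appearance of structure along the way invites comparison with ordering in matter. Physics offers two standard routes to order. In a magnet cooled through its critical point, long-wavelength modes lose stability and amplify small fluctuations. In a supercooled melt, crystals appear at a few isolated sites and grow until they collide. The two routes leave different domain structures. Which one does a diffusion model follow, and how large are its domains?

Kamb and Ganguli [5] made this question precise by computing the optimal denoiser under locality and translation equivariance; see also [6]. They found that it generates mosaics of training patches and closely predicts trained convolutional networks. Their description is local and leaves open the size and arrangement of the pieces.

Ambrogioni [1] proposed that such patterns are seeded by an out-of-equilibrium transition with soft Fourier modes. For a training set of two uniform images, that work derives Kibble–Zurek scales under a slowed, weak-noise dynamics, and leaves the domain scale of unmodified sampling open. Neogi and Iqbal [7] describe the early spread of correlations by an effective field theory. For large training sets, Biroli et al. [8] and Hunt, Kamb and Ganguli [9] locate the noise level at which the posterior over training images or patches collapses. That threshold is computed along the forward process, which a local sampler need not retrace.

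We solve the deterministic sampling dynamics for large training sets with nearly orthogonal patches, in the limit specified in Section 4. The model follows the second route. Each place is initially claimed by the training patch that best matches the noise there, but a typical claim covers a tiny part of a window and is barely reinforced. A few exceptional claims grow, blow up in finite time, and invade the image at constant speed. This gives the limit law of the sample (Theorem 1) and its probability of being a verbatim copy (Theorem 2).

The tessellation is classical [10], and so is the balance between nucleation rate and growth speed that sets its scale [11]. Our treatment of high Gaussian peaks follows the approach of Pickands [12]. The initial claims resemble the cells of a Brown–Resnick field [13, 14], and our front comparison is in the spirit of threshold growth models [15].

## 2 Background on local score models

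Images live on the torus $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$. The window $\Omega=\{-K,\dots,K\}^d$ has side $R=2K+1$ and contains $n=R^d$ pixels. The training set consists of $N$ images with pixels $\pm1$. We call their $M=NL^d$ translates $\mu^1,\dots,\mu^M$ *templates*, so $M$ is also the number of training patches.

Among equivariant maps with window $\Omega$, the denoising loss at noise level $\sigma$ is minimized by [5]

$$
D_i(x,\sigma)=\sum_a p_a(i)\,\mu^a_i,\qquad p_a(i)\propto\exp\Big(\sigma^{-2}\sum_{j\in i+\Omega}\mu^a_jx_j\Big),\qquad \sum_ap_a(i)=1. \tag{1}
$$

Samples come from the probability-flow equation [3, 4]

$$
\frac{dx}{d\sigma}=\frac{x-D(x,\sigma)}{\sigma},\qquad x/\sigma\to Z\quad(\sigma\to\infty), \tag{2}
$$

where $Z$ has independent standard Gaussian pixels. We use the increasing clock $\theta=\sqrt n/\sigma$. Then $Y=x/\sigma$ solves $dY/d\theta=D/\sqrt n$ with $Y(0)=Z$, an equation with a smooth bounded right side. Distances are measured in windows, so pixel $i$ sits at $z=i/R$.

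## 3 Background on nucleation and growth

The window determines a norm $H$ and its dual:

$$
H(k)=\int_{[-\frac12,\frac12]^d}(k\cdot r)_+\,dr,\qquad \|z\|=\sup\{k\cdot z:H(k)\le1\}. \tag{3}
$$

The unit ball $\mathcal B$ of $\|\cdot\|$ is, up to a scale factor, the centroid body of the cube. The norm $H$ is strictly convex, so $\|\cdot\|$ is $C^1$ away from the origin. On a torus, $\|z-z'\|$ denotes the quotient distance.

Let $\mathbb T_\omega$ be the continuous torus of side $\omega$, with $\mathbb T_\infty=\mathbb R^d$. Take a Poisson process of nuclei $(z_a,u_a)\in\mathbb T_\omega\times\mathbb R$ with intensity $e^u\,dz\,du$. Nucleus $a$ is born at time $u_a$ and reaches $z$ at time $u_a+\|z-z_a\|$. Assigning each point to the first nucleus that reaches it gives a *Johnson–Mehl tessellation* [10, 14].

## 4 From memorization to mosaics

Call a quantity *negligible* if it is smaller than every negative power of $\log M$. We consider a sequence of models with $M\to\infty$ under two assumptions.

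**(H1) Image size.** For some fixed $q\ge1$, $(\log M)^{1/q}\le L/R\le(\log M)^q$.

**(H2) Incoherence.** There is a negligible $\varepsilon$ such that $|\sum_{j\in Q}\mu^a_j\mu^b_j|\le\varepsilon n$ for all $a\ne b$ and all boxes $Q$ with sides at most $2R$.

Single pixels give $\varepsilon\ge1/n$, so $1/R$ is negligible. The training set is deterministic, and all probabilities refer to $Z$.

Independent uniform pixels satisfy (H2) with probability tending to one whenever $\log M=R^{o(1)}$, even if $N=1$. Indeed, the products $\mu^a_j\mu^b_j$ split into at most three families of independent signs. Hoeffding's inequality and a union bound then give $\varepsilon=C\sqrt{\log M/n}$.

One constant enters the result. For $F(\zeta)=F(0)+\sum_{m=1}^dF_m(\zeta_m)$ on $\mathbb R^d$, with each $F_m$ absolutely continuous and $F_m(0)=0$, set

$$
I(F)=F(0)+\frac14\sum_m\int_{\mathbb R}(F_m'+\operatorname{sgn})^2,\qquad \mathcal T(F)=\int_0^\infty\frac{dy}{|\{F>-y\}|}.
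$$

Put $I=\infty$ for other functions. Let $\gamma=\inf\{I(F):\mathcal T(F)\le1\}$, which is positive and finite by Lemma 4. The tile scale, in windows, is

$$
\ell=(d-1)\,\frac{(2\gamma\log M)^{d-1}}{(d^2\log\log M)^{d}}. \tag{4}
$$

**Theorem 1 (law of the mosaic).** *Assume (H1), (H2) and $L/(R\ell)\to\omega\in(0,\infty]$. There is a deterministic time*

$$
\theta_*=(1+o(1))\sqrt{2\log M}\,\Big(\frac{2\gamma\log M}{d^2\log\log M}\Big)^{d-1},
$$

*and each template has a position $z_a$ and a birth time $u_a$, both functions of $Z$, with the following properties. Write*

$$
A_a(z)=u_a+\|z-z_a\|/\ell,\qquad \theta(u)=\theta_*+u\,\ell\sqrt{2\log M}.
$$

*(i) The points $(z_a/\ell,u_a)$ converge in law to the Poisson process of Section 3, on sets bounded in space and bounded above in time. The cells defined by minimizing $A_a$, rescaled by $1/\ell$, converge in law to its tessellation, locally in measure.*

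*Fix $\delta>0$ and $C<\infty$. With probability tending to one, the following hold at all pixels with $|z|\le C\ell$.*

*(ii) Up to time $\theta(\min_aA_a(z)-\delta)$, the denoised image resembles no template near $z$:*

$$
\max_a\Big|\frac1n\sum_{j\in z+\Omega}\mu_j^aD_j\Big|\le\delta .
$$

*(iii) If $A_a(z)+\delta\le A_b(z)$ for all $b\neq a$, then $|D_z-\mu^a_z|\le2/M$ whenever $\theta(A_a(z)+\delta)\le\theta\le M^2$.*

So at every final noise level $\sigma\in[1/M,1]$, the denoised sample copies one template on each cell, apart from a vanishing fraction of pixels. Different cells carry different templates. The limit depends on the training set only through $M$.

The exponents have a short heuristic explanation. Put $\Lambda\approx\sqrt{2\log M}$ and $X\approx\log\log M$.

- A template that leads its rivals by $y/\Lambda$ standard deviations controls a region of side about $y/\Lambda^2$. Reinforcement is proportional to this volume, so $dy/d\theta\asymp\Lambda^{1-2d}y^d$, which blows up when $d\ge2$.
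- The best leads in a region of polylogarithmic size are of order $X$, with gaps of order one. Their blow-up times therefore differ by about $\Lambda^{2d-1}X^{-d}$.
- A front crosses one window in time of order $\Lambda$. It covers $\Lambda^{2d-2}X^{-d}\asymp\ell$ windows before the next nucleus appears.

The proof is in the supplementary material.

## 5 Predicting tile sizes and verbatim copying

On $\mathbb R^d$, a point of the limit model is still uncovered at time $u$ with probability

$$
\exp\Big(-\int e^{u-\|z\|}dz\Big)=\exp(-d!\,|\mathcal B|\,e^u).
$$

A nucleus has a cell exactly when it is uncovered at birth. Integrating against $e^u\,du$ shows that the mean cell volume is $d!\,|\mathcal B|$.

For $d=2$, one computes $H(1,m)=\frac18+\frac{m^2}{24}$ for $|m|\le1$. Hence $\mathcal B$ is bounded by four parabolic arcs and has area $5/108$. The mean cell of the limit corresponds to $\frac5{54}(R\ell)^2$ pixels.

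The probability of a single cell gives the crossover between memorization and mosaic generation.

**Theorem 2 (probability of copying).** *Assume (H1) and (H2), and let $\sigma\in[1/M,1]$. Then*

$$
\mathbb P\big(\operatorname{sign}D(x(\sigma),\sigma)\text{ is a translate of a training image}\big)=\Big(\int_{[-\frac12,\frac12]^d}e^{\frac{L}{R\ell}\|z\|}\,dz\Big)^{-1}+o(1).
$$

In this regime the copying probability tends to zero exactly when $R\ell/L\to0$. If $L/\ell\ll R\ll L$, the model almost always reproduces a whole training image, although each pixel sees a vanishing fraction of it. At a given ratio $L/R$, the leading term increases with the size of the training set.

## 6 Analysis of the Fourier response

The diagnostic in [1] is the response of the drift to Fourier modes. Here it does not detect the transition.

**Proposition 3.** *Assume (H1) and (H2). For every state $x$ and every Fourier mode $e_k(j)=e^{\mathrm ik\cdot j}$,*

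$$
\max_i|(\nabla_xD\;e_k)_i|\le2\theta^2(1/n+2^d\varepsilon)^{1/2}.
$$

*Proof.* By (1), the $i$-th entry is $\sigma^{-2}$ times the covariance, under $p(i)$, of $\mu_i^a$ and $S_a=\sum_{j\in i+\Omega}\mu^a_je^{\mathrm ik\cdot j}$. Expand $|S_a|^2$ according to the lag between the two pixels. The zero lag contributes $n$. Each of the fewer than $2^dn$ other lags contributes, up to a phase, an overlap of two distinct templates on a box. So $|S_a|^2\le n+2^d\varepsilon n^2$, and $\sigma^{-2}=\theta^2/n$. ∎

The bound is negligible for $\theta\le2\theta_*$. Throughout the formation of the mosaic, the Jacobian of (2) acts on every Fourier mode as $\sigma^{-1}$ times the identity, up to a negligible relative error.

## 7 Conclusion and Limitations

For incoherent training patches, the optimal local sampler undergoes an out-of-equilibrium transition, as anticipated in [1]. The transition is discontinuous: the local overlap with the training set jumps from zero to one. Nucleation and growth then determine both the law of the sample and the probability of memorization.

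The results concern the exact optimizer with a fixed window and the deterministic sampler, stopped at $\sigma\ge1/M$. We prove nothing about stochastic samplers or trained networks. Assumption (H2) excludes natural images and sign-symmetric training sets, including the two-image model of [1]. Finally, $\ell$ is large only for extremely large $M$, so (4) should not be read as a numerical prediction at practical sizes.

---

# Supplementary material: scope and reading guide

Appendix A collects Gaussian estimates, and Appendix B reduces the sampler to a competition between templates. Appendix C treats the variational problem. Appendix D defines the nuclei and proves their Poisson limit. Appendix E follows their growth, and Appendix F proves the theorems. We use the Slepian, Dudley and Borell–TIS inequalities [16] and the Gärtner–Ellis and Schilder theorems [17] in their standard forms.

**Scales.** Let $\Psi$ be the standard Gaussian tail. Define

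$$
\Psi(\Lambda)=1/M,\qquad X=2\log\Lambda,\qquad w=(\log X)^2 .
$$

Then $\Lambda^2\sim2\log M$ and $X\sim\log\log M$. The quantity $M\Psi(\Lambda+y/\Lambda)$ is at most $e^{-y}$ for $y\ge0$, and equals $(1+o(1))e^{-y}$ for $|y|\le X^2$.

Passing to a subsequence, assume $L/(R\ell)\to\omega\in[0,\infty]$. Put $\lambda=\ell$ if $\omega>0$, and $\lambda=L/R$ if $\omega=0$. By (H1) we may also assume $(\log\lambda)/X\to\alpha\in(0,d-1]$. If $\omega>0$, then $\alpha=d-1$.

**Geometry.** The measure $dz$ gives each pixel mass $1/n$, and $J\phi(z)=\int_{z+\Omega}\phi$. For small distances we use

$$
s(z,z')=\Lambda^2\min(|z-z'|_\infty,1),\qquad \mathrm{vol}=\Lambda^{2d}dz,\qquad U(z)=\{z':s(z,z')\le X^5\}.
$$

Partition the torus into *blocks* with sides between $\Lambda^{-2}/2$ and $\Lambda^{-2}$, and mark one *grid point* in each. By (H1), the number of blocks is at most a fixed power of $\Lambda$.

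**Fields.** The overlap $\xi_a(z)=n^{-1/2}\sum_{j\in z+\Omega}\mu^a_jZ_j$ is Gaussian, with covariance

$$
\rho(z-z')=\prod_m(1-|z_m-z'_m|)_+,\qquad s\le\Lambda^2(1-\rho)\le ds .
$$

By (H2), covariances between different templates are at most $\varepsilon$ in absolute value. Set

$$
f_a=\Lambda(\xi_a-\Lambda),\qquad g_a=\max_{b\ne a}f_b,\qquad z_a=\operatorname{argmax}f_a .
$$

A template is *active* if $f_a(z_a)\ge-X$. Let $\mathcal N$ be the number of active templates. Constants $c,C$ do not depend on $M$.

## A Gaussian estimates

For an event $E$ defined by some of the fields $f_a$, let $E^+$ be the event that these fields are uniformly within $1/\Lambda$ of fields satisfying $E$.

**Lemma 1.** *Fix a template $b$, a block $Q$ and $0\le y\le X^2$.*

*(a) $\mathbb P(\max_Qf_b>y)\le Ce^{-y}/M$.*

*(b) With probability at least $1-Ce^{-y}/M$, we have $\min(f_b(z),f_b(z'))\le y-s(z,z')/10$ for all $z\in Q$ and all $z'$.*

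*(c) If $E_1$ depends on $(f_a)_{a\ne b}$ and $E_2$ on $f_b$, then $\mathbb P(E_1\cap E_2)\le\mathbb P(E_1^+)\mathbb P(E_2^+)+M^{-10}$.*

*Proof.* Let $\chi$ be a centered Gaussian field of unit variance on a block or a product of two blocks, with $\mathbb E(\chi(z)-\chi(z'))^2\le C|z-z'|$. Regress it on its value $\chi_0$ at one point. By Dudley and Borell–TIS, $\max\chi\le|\chi_0|+W/\Lambda$, where $W$ is independent of $\chi_0$ and uniformly sub-Gaussian. For $0\le r\le3\Lambda$ we have $\Psi(r-W/\Lambda)\le e^{CW}\Psi(r)$, and hence $\mathbb P(\max\chi>r)\le C\Psi(r)$. This gives (a).

For (b), take $\chi=(\xi_b(z)+\xi_b(z'))/\sqrt{2+2\rho}$. A violation on a pair of blocks at distance $s$ forces

$$
\chi>\Big(\Lambda+\frac{y-s/10-C}\Lambda\Big)\Big(1+\frac s{4\Lambda^2}\Big)\ge\Lambda+\frac{y+s/8-C'}\Lambda .
$$

This has probability at most $Ce^{-y-s/8}/M$. Sum over the second block.

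For (c), partition the torus into boxes $Q'$ with sides comparable to $\Lambda^{-8}$. Let $P$ be the orthogonal projection onto the span of the vectors $\mu^b1_{Q'}$. Replacing $Z$ by $PZ$ changes $\xi_b(z)$ by a Gaussian of variance at most $C\Lambda^{-8}$, since only boxes meeting the boundary of the window contribute. For $a\ne b$, replacing $Z$ by $Z-PZ$ changes $\xi_a(z)$ by a Gaussian of variance at most $\Lambda^C\varepsilon^2$, by (H2). Outside an event of probability $M^{-11}$, all fields $f_a$ therefore change by less than $1/(2\Lambda)$. Now use the independence of $PZ$ and $Z-PZ$. ∎

Let $\mathcal G$ be the event that the following hold at all pixels.

- **(G0)** For all $a$, $|\xi_a|\le C\Lambda$ and $|\xi_a(z)-\xi_a(z')|\le C\Lambda|z-z'|^{1/2}$.
- **(G1)** For all $a$, $g_a\ge-w$. Also $\sum_be^{f_b}\le e^{CX}$.
- **(G2)** For all $a$, $f_a(z)\le CX-s(z,z_a)/10$.
- **(G3)** For active $a$, $f_a(z)\ge-CX-2d\,s(z,z_a)$ and $\xi_a\ge-X$. Moreover $\xi_a(z)\le X$ when $|z-z_a|_\infty\ge1$.

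**Lemma 2.** *$\mathbb E\mathcal N^2$ is at most a fixed power of $\Lambda$. For every $B$, the constant $C$ can be chosen so that $\mathbb P(\mathcal G^c)+\mathbb E[\mathcal N;\mathcal G^c]\le\Lambda^{-B}$.*

*Proof.* A union bound gives (G0) with probability $1-M^{-10}$. On that event, moving a point by $\Lambda^{-5}$ changes every $f_a$ by $o(1)$. It therefore suffices to work on a net of this spacing, whose size is a fixed power of $\Lambda$.

At given net points, one template exceeds $-X-1$ with probability $O(\Lambda^2/M)$. Two templates do so with probability at most $\Lambda^{O(1)}/M^2$, because the sum of their overlaps has variance at most $2+2\varepsilon$. This bounds $\mathbb E\mathcal N^2$.

For (G1), split the templates into two halves. Slepian's inequality compares each half with Gaussians of constant correlation $\varepsilon$. The probability that the maximum of $f_b(z)$ over one half is below $1-w$ is then at most

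$$
\exp(-1/(2\varepsilon\Lambda^2))+\exp(-ce^w),
$$

which is negligible. The bound on the sum follows from Markov's inequality, since $\mathbb E\sum_be^{f_b}=Me^{-\Lambda^2/2}\le C\Lambda$.

Property (G2) follows from Lemma 1(b) with $y=CX$.

For (G3), the residual $\xi_a(z')-\rho\,\xi_a(z)$ is independent of $\xi_a(z)$ and has variance at most $2ds/\Lambda^2$. By a union bound, it is at most $C\sqrt{Xs}/\Lambda$ in absolute value whenever $f_a(z)\ge-X-1$. The failure probability is any prescribed power of $1/\Lambda$. Now use $C\sqrt{Xs}\le C'X+ds$.

Finally, Cauchy–Schwarz bounds $\mathbb E[\mathcal N;\mathcal G^c]$. ∎

We fix $B$ so large that $\Lambda^{-B}$ times the number of blocks is $o(\Lambda^{-10d^2})$. The event $\mathcal G^c$ then does not affect any expected count of active templates below.

## B Reduction to competing heights

Put $v_a(z)=n^{-1/2}\sum_{j\in z+\Omega}\mu^a_jY_j$. Equations (1) and (2) become

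$$
p_a\propto e^{\theta v_a},\qquad \partial_\theta v_a=J(\mu^aD),\qquad v_a|_{\theta=0}=\xi_a. \tag{5}
$$

**Lemma 3.** *On $\mathcal G$, the difference $J(\mu^aD)-Jp_a$ is uniformly negligible for $\theta\le\Lambda^{2d-1}$.*

*Proof.* Let $\eta=\varepsilon^{1/(d+1)}\ge1/R$, and cut a window into at most $C\eta^{-d}$ boxes of side at most $\eta$. Since $|D|\le1$, the function $v_b-\xi_b$ is $C\theta$-Lipschitz. Together with (G0), this shows that every $p_b$ is constant on each box up to a negligible relative error. By (H2) and $\sum_bp_b=1$, the term $\sum_{b\neq a}J(\mu^a\mu^bp_b)$ is at most $C\eta^{-d}\varepsilon=C\eta$ in absolute value, plus a negligible error. ∎

The same cutting shows that $\int_S\mu^a\mu^b$ is negligible when $a\neq b$ and $S$ is the intersection of a window with a ball.

Set $t=\theta\Lambda^{1-2d}$ and $\beta=\theta/\Lambda$. Define the *height* and the *mass* of a template by

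$$
h_a=f_a+\Lambda\int_0^\theta Jp_a\,d\theta',\qquad y_a(t)=\int_0^t\!\!\int p_a\,d\mathrm{vol}\,dt' .
$$

Heights are nondecreasing in time, and $f_a\le h_a\le f_a+y_a$. On $\mathcal G$ and for $t\le1$, Lemma 3 shows that $h_a-\Lambda(v_a-\Lambda)$ is negligible. Hence, up to a negligible relative error,

$$
p_a=e^{\beta h_a}\Big/\sum_be^{\beta h_b}. \tag{6}
$$

## C The variational problem

**Lemma 4.** *We have $0<\gamma<\infty$ and $\inf\{I:\mathcal T\le\tau\}=\gamma\tau^{-1/(d-1)}$. Every minimizer satisfies*

$$
|\{F>0\}|=|\{F\ge0\}|=\frac{I(F)}{(d-1)\tau}.
$$

*Proof.* The map $F\mapsto rF(\cdot/r)$ multiplies $I$ by $r$ and $\mathcal T$ by $r^{1-d}$. This gives the scaling in $\tau$. The cone $1-|\zeta|_1$ shows that $\gamma<\infty$.

Both functionals are translation invariant. For $I$ this follows from $\frac14[(F_m'+1)^2-(F_m'-1)^2]=F_m'$. If $I_m$ is the $m$-th integral term of $I$, Cauchy–Schwarz gives

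$$
\big|F_m(r)+|r|\big|\le2\sqrt{I_m|r|}\le|r|/2+2I_m .
$$

So if $I$ and $\mathcal T$ are finite, $F$ has a nonnegative maximum, which we move to the origin. Then $F\le2I-|\zeta|_1/2$, whence $\mathcal T\ge cI^{1-d}$ and $\gamma>0$.

Let $F$ be a minimizer, so that $\mathcal T(F)=\tau$. Adding a nonnegative test function $\phi(\zeta_m)$ cannot increase $\mathcal T$. The first variation of $I$, which is $\frac12\int F_m'\phi'$, is therefore nonnegative. Thus every $F_m$ is concave.

Suppose $|\{F=0\}|>0$. By concavity, $\max F=0$, and the maximum is attained on a box. Take a nonzero test function $\phi(\zeta_1)\ge0$ supported inside the first side of this box. Then $I(F+r\phi)=I(F)+O(r^2)$.

The function $\sum_{m\ge2}F_m$ is locally Lipschitz and tends to $-\infty$. Adding $r\phi$ therefore increases $|\{F>-y\}|$ by at least $cr$ for $y\in[1,2]$, so $\mathcal T(F+r\phi)\le\tau-cr$. For $\eta<\max\phi/2$, subtracting $\eta r$ raises $\mathcal T$ by at most

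$$
\eta r/|\{F+r\phi>\eta r\}|\le C\eta r .
$$

For small $\eta$ and then small $r$, the function $F+r\phi-\eta r$ is admissible and has smaller $I$. This is a contradiction, so $|\{F=0\}|=0$.

Finally, $I(F)+y\ge\gamma\,\mathcal T(F+y)^{-1/(d-1)}$ for $y$ near $0$, with equality at $0$. Letting $y\downarrow0$ shows that $|\{F\ge0\}|>0$. So $\mathcal T(F+y)$ has derivative $-1/|\{F>0\}|$ at $0$. Equating the derivatives of the two sides gives the formula. ∎

## D Statistics of the nuclei

### D.1 Incubation times

Define the territory of $a$ at lift $y$, and its incubation time, by

$$
V_a(y)=\mathrm{vol}\{f_a+y>g_a\},\qquad T_a(y)=\int_y^\infty\frac{1\{V_a(y')\le X^{4d}\}}{V_a(y')}\,dy' .
$$

Here $1/0=\infty$. On $\mathcal G$:

- $V_a(y)=0$ for $y\le-w-\max f_a$;
- $V_a(y)\le C(X+y)^d$ for $0\le y\le X^5$;
- $V_a(y)\ge cy^d$ for $X^2\le y\le X^5$, if $a$ is active.

For active $a$, the integral defining $T_a$ is thus cut off at a level $y_a^*\asymp X^4$. The territories with $y\le2y_a^*$ lie in $U(z_a)$.

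The *density* of a property is $(R/L)^d\,\mathbb E[\#\{a\text{ having the property}\};\mathcal G]$. Let $t_*$ be the least $t$ for which $\{T_a(0)\le t\}$ has density at least $\lambda^{-d}$. Set

$$
\theta_*=t_*\Lambda^{2d-1},\qquad u_a=\inf\{y:T_a(y)\le t_*\}.
$$

So $u_a$ is the lift that template $a$ needs in order to finish incubating by time $t_*$. It is nonincreasing and 1-Lipschitz as a function of $f_a-g_a$. On $\mathcal G$ we have $u_a\ge-w-\max f_a\ge-CX$, and $u_a\le\sqrt X$ implies that $a$ is active.

Put

$$
I_*=d(1+\alpha),\qquad\tau_*=(\gamma/I_*)^{d-1},\qquad V_*=\frac{I_*}{(d-1)\tau_*}.
$$

**Lemma 5.** *(a) $t_*\sim\tau_*X^{1-d}$.*

*(b) For each $\eta>0$ there is $c>0$ such that the following property has density at most $\lambda^{-d}e^{-cX}$: $u_a\le\sqrt X$, and $|X^{-d}V_a(y)-V_*|>\eta$ for some $|y|\le\sqrt X$.*

*Proof.* **Profiles.** For a grid point $z$, let $F_{a,z}(\zeta)=f_a(z+X\zeta/\Lambda^2)/X$ for $|\zeta|_\infty\le2X^4$. Interpolate between pixels, and continue outside this cube with slope $-1$. Regression on $\xi_a(z)$ gives

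$$
F_{a,z}(\zeta)=\rho\,F_{a,z}(0)-\Lambda^2(1-\rho)/X+X^{-1/2}G(\zeta),\qquad\rho=\rho(X\zeta/\Lambda^2).
$$

Here $\rho\to1$ and $\Lambda^2(1-\rho)/X\to|\zeta|_1$ locally uniformly. The centered Gaussian field $G$ is independent of $F_{a,z}(0)$. Its covariance converges to $|\zeta|_1+|\zeta'|_1-|\zeta-\zeta'|_1$, which is that of $\sqrt2\sum_mB_m(\zeta_m)$ for independent two-sided Brownian motions.

Also $\mathbb E(G(\zeta)-G(\zeta'))^2\le C|\zeta-\zeta'|$, so Dudley and Borell–TIS give exponential tightness. By Gärtner–Ellis and Schilder, the measures $M\,\mathbb P(F_{a,z}\in\cdot\,,\,|F_{a,z}(0)|\le C)$ satisfy the large deviation bounds at speed $X$ with good rate function $I$, in the locally uniform topology.

**Upper bound.** Let

$$
\mathcal K=\{F:-C-2d|\zeta|_\infty\le F\le C-|\zeta|_\infty/10\}.
$$

On this closed set, $|\{F>y\}|$ is lower semicontinuous and $|\{F\ge y\}|$ is upper semicontinuous. By Fatou's lemma, $\mathcal T$ is lower semicontinuous.

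Suppose $\mathcal G$ holds, $a$ is active, and $z$ is the grid point in the block of $z_a$. Then $F_{a,z}\in\mathcal K$. Since $g_a\ge-w$, for fixed $\delta>0$ and all $y\le\sqrt X$,

$$
T_a(y)\ge X^{1-d}\big(\mathcal T(F_{a,z}+\delta)-o(1)\big).
$$

There are of order $e^{dX}$ grid points per unit volume. By Lemma 4, the density of $\{T_a(0)\le\tau X^{1-d}\}$ is therefore at most

$$
\exp\big(X(d-\gamma\tau^{-1/(d-1)}+o(1))\big). \tag{7}
$$

**Lower bound.** Let $\tau$ be near $\tau_*$. Choose a nearly optimal $F_0$ with $\mathcal T(F_0)<\tau$, centered at its maximum. Let $E$ be the event that $F_{a,z}$ lies in a small neighborhood of $F_0+3\delta$.

By Lemma 1(a,c), the probability that $E$ occurs while $g_a>\delta X$ somewhere in $U(z)$ is at most $CX^{5d}e^{-\delta X}\mathbb P(E^+)+M^{-9}$. If the neighborhood is small enough, the large deviation bounds make this $o(\mathbb P(E))$.

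On the rest of $E\cap\mathcal G$ we have $T_a(0)\le\tau X^{1-d}$. To see this, compare with $F_0$ for lifts up to a large multiple of $X$, and use $V_a(y)\ge cy^d$ beyond. By (G2), a template is counted at no more than $CX^d$ grid points. So (7) is also a lower bound. Since $\lambda^{-d}=e^{X(d-I_*+o(1))}$, part (a) follows.

**Concentration.** Let $\mathcal K_\delta=\{F\in\mathcal K:\mathcal T(F+\delta)\le\tau_*+\delta\}$. On $\mathcal G$, a template with $u_a\le\sqrt X$ has its profile in $\mathcal K_\delta$. Lemma 4 gives

$$
\Lambda^{2d}M\,\mathbb P(F_{a,z}\in\mathcal K_\delta)\le\lambda^{-d}e^{C\delta X}, \tag{8}
$$

and the same bound holds for the enlarged event.

Consider the closed subset of $\mathcal K_\delta$ on which $|\{F>\delta\}|\le V_*-\eta$ or $|\{F\ge-\delta\}|\ge V_*+\eta$. These sets decrease as $\delta\downarrow0$, and by Lemma 4 their intersection contains no minimizer. Level sets of $I$ are compact. So for some $\delta$ the infimum of $I$ on this subset exceeds $I_*$, and these profiles have density at most $\lambda^{-d}e^{-cX}$.

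Next consider templates with $u_a\le\sqrt X$ and $g_a>\delta X/2$ somewhere in $U(z_a)$. They also have density at most $\lambda^{-d}e^{-cX}$, by Lemma 1(a,c) and (8) with a much smaller $\delta$. For all remaining templates, $X^{-d}V_a(y)$ lies between $|\{F>\delta\}|$ and $|\{F\ge-\delta\}|$ when $|y|\le\sqrt X$. This proves (b). ∎

### D.2 The exponential birth rate

Let $\nu(u)$ be the density of $\{u_a\le u\}$.

**Lemma 6.** *For fixed $u$, $\lambda^d\nu(u)\to e^u$. Moreover $\lambda^d\nu(u)\le Ce^u$ for all $u\le0$.*

*Proof.* Fix $u'$ and $\delta>0$. Let $-X^2\le u\le C$ and $y=u-u'$. For a template $a$ and a pixel $z$, put

$$
E=\mathcal G\cap\{z_a=z,\ u_a\le u\},\qquad\phi=\mu^a1_{U(z)+\Omega}/\sqrt n .
$$

Shift $Z$ by $y\phi/\Lambda$. This changes $f_a$ by exactly $y$ on $U(z)$, and by at most $|y|$ elsewhere. By (H2), the other fields change negligibly.

Start from a configuration in $E$. By (G2), the maximum of $f_a$ stays at $z$. All territories up to the cutoff lie in $U(z)$, so the new birth time is at most $u'+\delta$. The new maximum is at least $-w-u'$, so $a$ is still active.

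The shifted set has probability

$$
\mathbb E\Big[1_E\exp\Big(-\frac y\Lambda\langle\phi,Z\rangle-\frac{y^2|\phi|^2}{2\Lambda^2}\Big)\Big].
$$

The difference $\langle\phi,Z\rangle-\xi_a(z)$ has variance at most $CX^5/\Lambda^2$. It is therefore at most $X^3$ in absolute value, outside probability $M^{-10}$. On $E$ we have $\xi_a(z)=\Lambda+O(X/\Lambda)$. So the exponent is $-y+o(1)$.

Sum over $a$ and $z$, and discard the images outside $\mathcal G$ by Lemma 2. Uniformly in $u$, this gives

$$
\nu(u'+\delta)\ge(1-o(1))\,e^{u'-u}\nu(u)-o(\lambda^{-d}).
$$

The definition of $t_*$ gives $\nu(-\delta)\le\lambda^{-d}\le\nu(0)$. Taking $u=0$ yields the lower bound on the limit. Taking $u'=-2\delta$ yields both upper bounds. For $u<-X^2$ we have $\nu(u)=0$. ∎

### D.3 Isolation and the Poisson limit

Call a template $b$ *tame* if $f_b\le w-s(\cdot,z_b)/10$ everywhere.

**Lemma 7.** *Fix $u$. The density is $o(\lambda^{-d})$ for templates $a$ with $u_a\le u$ for which some $b\ne a$ satisfies one of the following:*

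1. *$u_b\le u$ and $|z_b-z_a|_\infty\le10$;*
2. *$b$ is not tame and $s(z_b,z_a)\le2X^5$.*

*Consequently, the points $(z_a/\lambda,u_a)$ converge to a Poisson process of intensity $e^u\,dz\,du$.*

*Proof.* Fix $a\ne b$ and a grid point $z$, and suppose $z_a$ lies in the block of $z$. On $\mathcal G$, either alternative implies an event $E_2$ that depends only on $f_b$. In the first case, $b$ has a profile in $\mathcal K_\delta$ within distance 11 of $z$. In the second, the inequality of Lemma 1(b) fails with $y=w$ on one of $CX^{5d}$ blocks. By (8) with small $\delta$, and because $\alpha>0$,

$$
\mathbb P(E_2^+)\le CX^{5d}e^{-w}/M .
$$

Deleting a competitor can only lower $u_a$. So the following event $E_1$, which does not involve $f_b$, also occurs: $\max f_a\ge-X/2$, $f_a(z)\ge-CX$, and the birth time of $a$ computed without $b$ is at most $u$.

On $E_1^+\cap\mathcal G$, deleting an inactive $b$ has no effect, by (G1). In that case $u_a\le u+1$ and $s(z,z_a)\le CX$. Active $b$ contribute at most $\mathbb E\mathcal N^2$ for each grid point. Therefore

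$$
(R/L)^d\,\frac1M\sum_{a\ne b}\sum_z\mathbb P(E_1^+)\le CX^d\nu(u+1)+o(\lambda^{-d}).
$$

By Lemma 1(c), the density in question is at most $CX^{6d}e^{-w}\lambda^{-d}=o(\lambda^{-d})$.

For the Poisson limit, call $(a,z)$ a *local nucleus* if $f_a(z)\ge-X$ and $z$ maximizes $f_a$ on $U(z)$. Compute its birth time from the fields on $U(z)$ alone. On $\mathcal G$, the local nuclei are exactly the pairs $(a,z_a)$ with $a$ active, and the birth times agree. Local nuclei form a stationary process, since translations permute the templates. Those at $z$ depend only on the noise within distance 1.

Partition space into boxes with sides between 1 and 2, and partition $(-\infty,u]$ into finitely many intervals. Consider the indicators that a given box contains a local nucleus born in a given interval. By Lemma 6 and isolation, each mean is $(1+o(1))\lambda^{-d}\iint e^{u'}dz\,du'$.

The Chen–Stein theorem [18] bounds the total variation distance of these indicators from independent Poisson variables by $4(b_1+b_2)$. Here $b_1$ sums products of means over neighboring indicators, and $b_2$ sums joint probabilities over distinct neighbors. Neighbors are boxes within distance 2, and each indicator is independent of its non-neighbors. In a region of volume $O(\lambda^d)$ we have $b_1=O(\lambda^{-d})$, and $b_2=o(1)$ by isolation. ∎

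## E Growth of the nuclei

We work on $\mathcal G$. Except in Lemma 11, all times satisfy $t\le1$.

Redefine $\ell$ as $\Lambda^{2d-2}/(V_*X^d)$. If $\omega>0$, then $I_*=d^2$. In that case the new $\ell$ agrees with (4) up to a factor $1+o(1)$, and Lemma 5(a) gives the stated formula for $\theta_*$. If $\omega=0$, then $\ell$ changes by a bounded factor. We say that the *clock reads $u$* when

$$
t=t_*+u/(V_*X^d),\qquad\text{equivalently}\qquad\theta=\theta_*+u\Lambda\ell .
$$

Fix $\delta>0$. By Lemmas 5(b) and 6, with probability tending to one, every template with $|z_a|\le X^2\lambda$ has $u_a>-\sqrt X$ and satisfies:

$$
\text{if }u_a\le\sqrt X,\text{ the clock at time }T_a(\pm\delta)\text{ reads }(1+o(1))(u_a\mp\delta). \tag{9}
$$

Indeed, $T_a(u_a)=t_*$ and $T_a'=-1/V_a$. If instead $u_a>\sqrt X$, the bound $V_a\le CX^d$ on $[0,\sqrt X]$ shows that the clock at $T_a(\delta)$ reads at least $c\sqrt X$.

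### E.1 Upper bounds

Template $a$ *ignites* when its mass reaches $X^3$.

**Lemma 8.** *Fix $\delta>0$. No template ignites before time $T_a(\delta)-o(X^{-d})$, and inactive templates do not ignite. Before ignition, $Jp_a=o(1)$ everywhere. A tame template has $y_a(2t_*)=o(1)$.*

*Proof.* For $\beta\le c_0$, with $c_0$ small, (G0) and (5) give $p_a\le M^{-1/2}$. For $\beta\ge c_0$, equation (6) and (G1) give

$$
p_a\le2\min\big(1,e^{c_0(f_a+y_a+w)}\big).
$$

By (G2), $y_a'\le C(X+y_a)^d$ before ignition. In particular $Jp_a\le\Lambda^{-2d}y_a'=o(1)$. For a tame template the same calculation gives $y_a'\le C(w+y_a)^d$, and $w^dt_*\to0$.

Let $t_0=\Lambda^{-1/2}$. Then $y_a(t_0)=o(1)$ for every $a$. After $t_0$ we have $\beta\ge\Lambda^{3/2}$, so $y_a'\le V_a(y_a+\delta/2)$ up to a negligible error. Since $V_a$ is nondecreasing, ignition takes time at least

$$
\int_\delta^{X^3}\frac{dy}{V_a(y)}\ge T_a(\delta)-CX^{-3(d-1)} .
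$$

The error is $o(X^{-d})$ because $d\ge2$. For inactive templates the integral is infinite. ∎

**Lemma 9.** *Fix $\delta\in(0,1)$, and suppose $a$ ignites at $\theta_a$. Then $p_a$ is negligible on $z+\Omega$ for*

$$
\theta_a\le\theta\le\theta_a+\Lambda\big((1-\delta)\|z-z_a\|-CX\big).
$$

*Proof.* Mollify $(1-\delta)\|\cdot-z_a\|$ at scale $X$. Subtract a multiple of $X$ to obtain a function $\Gamma$ that is negative on $\{|z-z_a|_\infty\le1\}$. By duality and convexity, $H(\nabla\Gamma)\le1-\delta$. Also $|\nabla^2\Gamma|\le C/X$.

We claim that $v_a(z)\le(1-\delta/3)\Lambda$ for $\theta_a\le\theta\le\theta_a+\Lambda\Gamma(z)$. While the claim holds, $p_a$ is negligible at these points, because $\max_bv_b\ge\Lambda-1$. Then (G3) and Lemma 3 give, at the same points,

$$
v_a(z)\le X+o(1)+\Lambda\int_\Omega\big(\Gamma(z)-\Gamma(z+r)\big)_+dr\le(1-\delta+o(1))\Lambda .
$$

So the claim has no first time of failure. ∎

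### E.2 Lower bounds

We use three terms.

- A pixel is *quiet for $a$* if $h_b\le f_b+2X^3$ there for all $b\ne a$. It was then quiet at all earlier times.
- Template $a$ *holds* a pixel if $h_a\ge4X^3$ there. It then holds it at all later times.
- Template $a$ *owns* a pixel if $v_a-v_b\ge X^2/\Lambda$ there for all $b\ne a$.

A quiet pixel that is held is owned. For $\theta\ge\theta_*/2$ we have $\theta X^2/\Lambda\gg\log M$, so ownership gives $p_a\ge1-1/M$ and $|D-\mu^a|\le2/M$.

We lift all fields periodically to $\mathbb R^d$, and write $B(z,r)$ for balls of $\|\cdot\|$.

**Lemma 10.** *Fix $\delta>0$.*

*(a) Suppose that $|u_a|\le C$, that (9) holds, and that all $b\ne a$ with $s(z_b,z_a)\le2X^5$ are tame. Suppose a fixed cube of side at least 1, centered at $z_a$, is quiet when the clock reads $u_a+2\delta$. Then $a$ holds this cube at that time.*

*(b) There is $r=r(\delta)$ with the following property. If $a$ holds $B(z_0,r)$ at a time $\theta_0\ge\theta_*/2$, and $B(z_0,r_1)$ is quiet at time $\theta_0+(1+\delta)\Lambda r_1$, then $a$ holds $B(z_0,r_1)$ at the latter time.*

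*Proof.* (a) On $U(z_a)$ every competitor has $h_b\le g_a+\delta/2$. For $s(z_b,z_a)\le2X^5$, this follows from tameness and Lemma 8. For the other templates, quietness and (G2) give $h_b\le CX-X^5/10+2X^3<-w$.

Let $Q=\{|z-z_a|_\infty\le1/5\}$, and let $\hat y$ be the part of the mass $y_a$ accumulated in $Q$. Every window centered in $Q$ contains $Q$, so $h_a\ge f_a+\hat y$ on $Q$. At points of $U(z_a)$ with $f_a+\hat y-\delta>g_a$, (G1) gives

$$
\sum_{b\ne a}e^{\beta(h_b-h_a)}\le\exp\big(-(\beta-1)\delta/2+CX+2X^3+w\big).
$$

This is negligible for $t\ge t_0$. So $\hat y'\ge V_a(\hat y-\delta)$, up to a negligible relative error, until $\hat y$ reaches $y_a^*\asymp X^4$. By (9), this happens by the time the clock reads $u_a+\delta+o(1)$.

From then on, (G3) shows that $a$ holds $\{z\in Q:s(z,z_a)\le\hat y/(4d)\}$. Hence $\hat y'\ge c\min(\hat y,\Lambda^2)^d$. After a further $t$-time $O(X^{-4(d-1)})=o(X^{-d})$, the template holds all of $Q$.

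Once $a$ owns a cube containing $Q$, every pixel within sup-distance $1/5$ of it has a fixed positive fraction of its window owned. Since $\xi_a\ge-X$, such a pixel is held after a further $\theta$-time $C\Lambda$. This is $o(1)$ on the clock, and a bounded number of these steps completes the proof.

(b) We show by induction on $\|z-z_0\|$ that $z$ is held at time $\theta_0+(1+\delta)\Lambda\|z-z_0\|$. Pixels closer to $z_0$ are quiet, so they are owned from their respective times onward. At the time in question,

$$
v_a(z)\ge-X-o(1)+(1+\delta)\Lambda\int_\Omega\big(\|z-z_0\|-\|z+r'-z_0\|\big)_+dr' .
$$

The norm is $C^1$ away from the origin, and $H(\nabla\|\cdot\|)=1$. The integral is therefore as close to 1 as we wish when $\|z-z_0\|\ge r$ and $r$ is large. So $v_a(z)\ge(1+\delta/2)\Lambda$, and $z$ is held. ∎

### E.3 Persistence at low noise

Lemma 3 is not available at late times, so the next argument uses (5) directly.

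**Lemma 11.** *Fix $\kappa>0$. Suppose $a$ owns a Euclidean ball of radius $r_0=\kappa\ell$ during $[\theta_1,\theta_1+1]$, where $\theta_1\ge\theta_*/2$. Then it owns the concentric ball of radius $r_0/2$ during $[\theta_1,M^2]$.*

*Proof.* Suppose an owned ball covers a fraction $\phi$ of the window at $z$. We have $\mu^aD\ge1-2/M$ on the ball and $\mu^aD\ge-1$ elsewhere. By (H2) and the remark after Lemma 3, for every $b\ne a$,

$$
\partial_\theta(v_a-v_b)(z)=J\big((1-\mu^a\mu^b)\,\mu^aD\big)(z)\ge2\phi-1-\text{negligible}.
$$

Let the ball have radius at least $r_0/2$, and let $z$ lie at depth at least $\eta$ inside it, with $\eta\ge0$ small. Compare the ball with its tangent half-space and use the central symmetry of the window. This bounds the right side below by $c\eta-C/r_0$.

Put $r_j=r_0-jC_1/r_0$, with $cC_1>2C$. Suppose the ball of radius $r_j$ is owned during $[\theta_1,\theta_1+2^j]$. On the ball of radius $r_{j+1}$, the lead over each competitor grows by more than $2^jC/r_0$ in this interval. In the next interval of length $2^j$, it falls by at most $2^jC/r_0$ for as long as the smaller ball is owned. By continuity, the smaller ball is owned until $\theta_1+2^{j+1}$.

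After $O(\log M)$ steps we reach $M^2$. The total loss of radius is $O(\log M/r_0)=o(r_0)$, because $\ell^2\gg\log M$. ∎

## F Proofs of the theorems

**Proof of Theorem 1.** Here $\lambda=\ell$, and Lemma 7 gives the Poisson limit.

By Lemma 6, the expected number of templates with $\|z_b\|/\ell\in[j,j+1]$ and $u_b\le-j/4$ is $O(j^{d-1}e^{-j/4})$. Given $C$, we can therefore choose a bounded set of points $(z_b/\ell,u_b)$ with the following property, which holds with probability as close to one as we wish. Every template outside the set satisfies

$$
\min(u_b/2,\,3u_b/2)+\|z-z_b\|/(2\ell)>C\qquad\text{for all }|z|\le C\ell. \tag{10}
$$

So only nuclei in a bounded set determine the cells in a bounded region, and $\min_aA_a$ is tight there. In the limit, ties at a given point have probability zero. This proves (i).

Next combine Lemmas 8 and 9 with (9) and (10). Templates beyond distance $X^2\ell$ are not covered by (9). However, the clock reads at least $-CX$ at $t=0$, so they cannot arrive in time. We conclude that for fixed $C$ and $\delta$, with probability tending to one, for all $|z|\le C\ell$, all $|u|\le C$ and all $b$,

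$$
A_b(z)\ge u+\delta\quad\Longrightarrow\quad Jp_b(z)=o(1)\ \text{ and }\ h_b(z)\le f_b(z)+2X^3\ \text{ until the clock reads }u. \tag{11}
$$

With Lemma 3, this proves (ii).

For (iii), put $\eta=\delta/10$, and take a shortest segment from $z_a$ to $z$. By the triangle inequality, $A_b\ge A_a+10\eta$ along the segment for all $b\ne a$. Apply (11) with tolerance $\eta$. For each point $z'$ of the segment, the ball $B(z',\eta\ell)$ is quiet until the clock reads $A_a(z')+8\eta$.

By Lemma 7, with probability tending to one, every relevant nucleus meets the tameness hypothesis of Lemma 10(a). So $a$ holds any fixed ball about $z_a$ when the clock reads $u_a+\eta$.

Now apply Lemma 10(b) repeatedly, with centers at most $\eta\ell/2$ apart along the segment. The segment has length $O(\ell)$, so the tolerance in that lemma can be chosen to make the total delay at most $\eta$. Thus $a$ holds $B(z,r)$ when the clock reads $A_a(z)+2\eta$.

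One more application shows that $a$ holds $B(z,\eta\ell)$ when the clock reads $A_a(z)+4\eta$. It owns that ball until the clock reads $A_a(z)+8\eta$. By Lemma 11 it then owns $z$ until $\theta=M^2$. ∎

**Proof of Theorem 2.** For $\sigma\in[1/M,1]$ we have $2\theta_*\le\sqrt n/\sigma\le M^2$. It suffices to treat each subsequential limit $\omega$.

*Case $\omega=0$.* Here $\lambda=L/R$. By Lemma 7, the two smallest birth times converge in law to distinct finite limits. By Lemma 8 and (9), the whole torus stays quiet for the first template during a clock interval of positive length after its birth. The torus has diameter $o(\ell)$. By Lemmas 10 and 11, that template comes to own every pixel and keeps it until $\theta=M^2$. The probability tends to 1.

*Case $0<\omega<\infty$.* The limit tessellation has a single cell exactly when some nucleus $a$ satisfies $u_b>u_a+\|z_b-z_a\|$ for all $b\ne a$, up to a null event. These inequalities then hold with a positive margin. By the triangle inequality, the same margin holds at every point. Theorem 1(iii) shows that the output is $\mu^a$.

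Otherwise, two cells contain open sets on which they win with a positive margin. The output then agrees with two different templates on two entire windows. By (H2) a window determines its template, so the output is not a template.

By the Mecke formula, the probability of a single cell is

$$
\int_{\mathbb R}\omega^de^u\exp\Big(-e^u\int_{\mathbb T_\omega}e^{\|z\|}dz\Big)du=\frac{\omega^d}{\int_{\mathbb T_\omega}e^{\|z\|}dz}=\Big(\int_{[-\frac12,\frac12]^d}e^{\omega\|z\|}dz\Big)^{-1}.
$$

The last step uses that the norm is invariant under coordinate reflections, so it agrees with the quotient distance on the centered cube.

*Case $\omega=\infty$.* The limit tessellation almost surely has at least two cells, since $\int_{\mathbb R^d}e^{\|z\|}dz=\infty$. The argument above shows that the probability tends to 0. ∎
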